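\documentclass[a4paper]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal G}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\Mo}{\mathbf M}
\newcommand{\Ne}{\mathbf N}
\newcommand{\tW}{\widetilde W}

\title{\textbf{Stackelberg-Nash Null Controllability of a Stochastic Heat Equation without a Leader in the Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

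\begin{abstract}
We consider a stochastic heat equation with a smooth deterministic potential $a_1(x)$ and noise $\sigma y\,dW$, where $\sigma$ is a constant. A control placed only in the diffusion term cannot move the mean of the state. We show that it can nevertheless drive the state exactly to zero when followers respond to it with a Nash equilibrium. We assume that the followers' game is well posed and that their regions have thin (for instance Lipschitz) boundaries. For a leader acting on the whole domain, null and approximate controllability are then equivalent. They hold if and only if $\sigma\neq0$ and an explicit kernel built from the followers' regions and weights is not constant. If $\sigma\ne0$ and the followers share one observation region, the leader may be confined to any ball on which the diagonal of this kernel is not constant. The proof rests on a hidden regularity of the adjoint system across the boundaries of the followers' regions.
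\end{abstract}

\section{Introduction}
Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\in[0,T]}$. Let $\G\subset\mathbb R^N$ be a bounded connected open set with $C^4$ boundary, and put $Q=(0,T)\times\G$. Let $\G_0$ and $\G_i,\Ob_i$ ($i=1,\dots,m$, with $m\geq1$) be nonempty open subsets of $\G$. We study the equation
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=\big[a_1y+\sum_{i=1}^m\one_{\G_i}v_i\big]dt+\big[\sigma y+\one_{\G_0}u\big]dW(t)&\text{in }Q,\\
y=0&\text{on }(0,T)\times\partial\G,\\
y(0)=y_0&\text{in }\G,
\end{cases}
\end{equation}
where $a_1\in C^\infty(\overline\G)$ is deterministic and $\sigma\in\mathbb R$. The follower $v_i$ wants $y$ to stay near a target on $\Ob_i$. Once the leader has announced $u$, the followers play a Nash equilibrium. The leader wants $y(T)=0$.

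Elgrou and Oukdach \cite{EO} developed the duality theory of such problems with \emph{two} leaders, one in the drift and one in the diffusion. The second is usually regarded as an auxiliary control that one would like to remove. We ask the opposite question: \emph{is the leader in the drift needed?}

It may seem indispensable. If the $v_i$ are frozen, then $\E y$ does not depend on $u$. Moreover, in any Galerkin approximation of the game with zero targets, no nonzero state can be driven to zero (Remark \ref{galerkin}). We prove that the drift leader can nevertheless be dropped, apart from two degenerate situations. Let $c_i=\alpha_i/\beta_i$ be the ratio of the tracking weight of the $i$-th follower to its control weight, and set
\begin{equation}\label{kernel}
k(x,x')=\sum_{i=1}^mc_i\one_{\Ob_i}(x)\one_{\G_i}(x'),\qquad b(x)=k(x,x).
\end{equation}
Suppose that the followers' game is well posed and that their regions have thin boundaries. For $\G_0=\G$, Theorem \ref{main1} states that
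\[
\text{null controllability}\iff\text{approximate controllability}\iff\sigma\neq0\text{ and $k$ is not constant}.
\]
Theorem \ref{main2} localizes the leader. For example, if $\sigma\neq0$ and the $\Ob_i$ coincide, then $\G_0$ may be any ball on which $b$ is not constant.

Stackelberg-Nash controllability of deterministic parabolic equations goes back to \cite{DL} in the approximate case and to \cite{AFS,AFGS} in the exact case. The closest stochastic results are \cite{OBEM1,OBEM2,EO2,EO}. They use a localized drift leader together with diffusion leaders. For the heat equation, \cite{OBEM2,EO} take the diffusion leader on the whole domain and require a common observation region that meets the region of the drift leader. They allow bounded random coefficients and arbitrary open regions, which we do not. In return, Theorem \ref{main1} needs neither a drift leader nor an intersection condition, and its hypothesis is necessary as well as sufficient. Control through the equilibrium of rational agents has also been studied in finite dimension; see \cite{ZG,LY}.

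For equations without followers, Tang and Zhang \cite{TZ} proved null controllability with two controls. The diffusion control can be removed when the noise coefficient is independent of $x$ \cite{Lu}, or analytic on the torus \cite{LW1}; see also \cite{HP}. It cannot be removed for general smooth coefficients \cite{HL}. All these positive results keep the control in the drift. We know of no earlier Stackelberg-Nash controllability result for a parabolic equation in which the leader acts only on the noise.

By duality, we must recover the adjoint state $(\phi,\psi_1,\dots,\psi_m)$ from the martingale integrand $\Phi$ of $\phi$ alone. The equation for $\phi$ has the source $h=\sum_i\one_{\Ob_i}\psi_i$, which in general jumps across the sets $\partial\Ob_i$. The key observation is that $\sigma h-\Delta\Phi$ has almost two space derivatives, up to a multiple of $\Phi$. So the jumps of $h$ are small wherever $\Phi$ is small. A second identity of the same kind detects the jumps of $b$. We can then multiply the adjoint state by a step function and still have an approximate solution. This solution vanishes on an open set, and a Carleman estimate applies to it.

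Several auxiliary ideas are borrowed. Passing from the smallness of a process to that of its drift and diffusion is in the spirit of Norris' lemma \cite{No}. Summing interpolation inequalities over shrinking intervals is the method of \cite{Mi,PW}. Conditional expectations are used to link stochastic and deterministic control problems in \cite{LW2}.

Section \ref{s2} formulates the problem and states the results. Section \ref{s3} deals with the Nash equilibrium. Section \ref{s4} derives the results from an observability inequality, which is proved in Section \ref{s5}. Section \ref{s6} gives examples.

\section{Problem formulation and main results}\label{s2}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\G)$. For a Hilbert space $\mathbb K$, $L^2_{\mathcal F}(0,T;\mathbb K)$ is the space of adapted square integrable processes, and $\mathbb L=L^2_{\mathcal F}(0,T;L^2(\G))$. ``Constant'' always means constant almost everywhere. The letter $C$ denotes constants that depend only on $T$, the coefficients, the sets and the weights. We put
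\[
K_i=\one_{\Ob_i},\qquad B_i=c_i\one_{\G_i},\qquad\text{so that }b=\sum_iK_iB_i .
\]
Let $y_0\in L^2(\G)$, $y_{i,d}\in\mathbb L$ and $\alpha_i,\beta_i>0$. The controls $u\in L^2_{\mathcal F}(0,T;L^2(\G_0))$ and $v_i\in L^2_{\mathcal F}(0,T;L^2(\G_i))$ have the costs
\[
J(u)=\frac12\E\int_0^T\!\!\int_{\G_0}u^2\,dx\,dt,\qquad
J_i=\frac{\alpha_i}2\E\int_0^T\!\!\int_{\Ob_i}|y-y_{i,d}|^2dx\,dt+\frac{\beta_i}2\E\int_0^T\!\!\int_{\G_i}v_i^2\,dx\,dt .
\]
For a given $u$, the tuple $(v_1,\dots,v_m)$ is a Nash equilibrium if each $v_i$ minimizes $J_i$ when the other controls are fixed.

Define $\Lambda\in\mathcal L(\mathbb L)$ by $\Lambda f=w$, where $dw=[(\Delta+a_1)w+f]dt+\sigma w\,dW$ and $w(0)=0$. Here and below, Dirichlet conditions are understood. We make two standing assumptions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The interface $\mathcal S=\G\cap\bigcup_{i=1}^m(\partial\G_i\cup\partial\Ob_i)$ is \emph{thin}: for some $\nu_0>0$ and all $\delta>0$, the set $\{x\in\G:\operatorname{dist}(x,\mathcal S)<\delta\}$ has measure at most $C\delta^{\nu_0}$.
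\item The operator $I+\mathcal R$ is invertible on $\mathbb L$, where $\mathcal R=\sum_i\Lambda B_i\Lambda^*K_i$.
\end{enumerate}
Assumption (A1) holds if the sets have Lipschitz boundaries. Assumption (A2) makes the followers' game well posed. It holds for large $\beta_i$, and for all weights if the $\Ob_i$ coincide (Proposition \ref{nash}). From now on, $y$ is the state produced by $u$ and its Nash equilibrium.

\begin{df}
\begin{enumerate}[label=\textbf{\arabic*)}]
\item System \eqref{state} is null controllable in the Stackelberg-Nash sense if there is a positive continuous weight $\rho$ on $[0,T)$ with the following property: for every $y_0$ and all targets with $\rho y_{i,d}\in\mathbb L$, some $u$ gives $y(T)=0$ almost surely.
\item It is approximately controllable in the Stackelberg-Nash sense if, for every $y_0$ and all targets, the reachable states $y(T)$ are dense in $L^2_{\mathcal F_T}(\Omega;L^2(\G))$.
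\end{enumerate}
\end{df}
The controls that reach a point, or a closed ball, form a closed convex set. When this set is nonempty it contains a unique minimizer of $J$, so the optimality required in \cite{EO} is automatic.

\begin{thm}\label{main1}
Assume {\rm(A1)}, {\rm(A2)} and $\G_0=\G$. The following are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{state} is null controllable in the Stackelberg-Nash sense.
\item System \eqref{state} is approximately controllable in the Stackelberg-Nash sense.
\item $\sigma\neq0$, and $k$ is not constant on $\G\times\G$.
\end{enumerate}
\end{thm}

\begin{thm}\label{main2}
Assume {\rm(A1)}, {\rm(A2)} and $\sigma\ne0$, and let $\G_0$ contain a ball on which $b$ is not constant. Suppose also that
\begin{equation}\label{geo}
\Ob_1=\dots=\Ob_m,\qquad\text{or}\qquad\G\cap\textstyle\bigcup_i\partial\Ob_i\text{ lies in a compact subset of }\G_0 .
\end{equation}
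Then \eqref{state} is null and approximately controllable in the Stackelberg-Nash sense.
\end{thm}

In the controllable cases of both theorems one can take $\rho(t)=\exp(C(T-t)^{-C})$, and the optimal null control satisfies
\begin{equation}\label{cost}
J(u)\leq C\Big(|y_0|^2+\sum_i\E\int_0^T\rho^2|K_iy_{i,d}|^2dt\Big).
\end{equation}

\section{Nash equilibrium and the adjoint system}\label{s3}
By It\^o's formula, $\Lambda^*f=z$, where $dz=-[(\Delta+a_1)z+\sigma Z+f]dt+Z\,dW$ and $z(T)=0$. We use the adjoint system of \cite{EO}, with $\alpha_i$ absorbed into $\psi_i$:
\begin{equation}\label{adj}
\begin{cases}
d\phi=[-(\Delta+a_1)\phi-\sigma\Phi+h]dt+\Phi\,dW,\qquad h=\sum_iK_i\psi_i,\\
d\psi_i=[(\Delta+a_1)\psi_i+B_i\phi]dt+\sigma\psi_i\,dW,\\
\phi(T)=\phi_T\in L^2_{\mathcal F_T}(\Omega;L^2(\G)),\qquad\psi_i(0)=0 .
\end{cases}
\end{equation}
The next statement is a variant of results in \cite[Sections 3 and 4]{EO}.

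\begin{prop}\label{nash}
Assumption {\rm(A2)} holds if $\|\Lambda\|^2\sum_ic_i<1$, and also if $\Ob_1=\dots=\Ob_m$. Under {\rm(A2)}, each $u$ has a unique Nash equilibrium, \eqref{adj} has a unique solution, and
\begin{equation}\label{dual}
\E\langle y(T),\phi_T\rangle=\langle y_0,\phi(0)\rangle+\E\int_0^T\Big(\langle\one_{\G_0}u,\Phi\rangle+\sum_i\langle y_{i,d},K_i\psi_i\rangle\Big)dt .
\end{equation}
\end{prop}
\begin{proof}
In the first case $\|\mathcal R\|<1$. In the second, $\mathcal R=XK_1$ with $X\geq0$ and $K_1$ an orthogonal projection. Then $I+XK_1$ is invertible because $I+K_1XK_1$ is.

By convexity, the Nash conditions read $\one_{\G_i}v_i=-B_i\Lambda^*K_i(y-y_{i,d})$. Let $y^0$ solve \eqref{state} with $v_i=0$. Equilibria then correspond bijectively to solutions of
\[
(I+\mathcal R)y=y^0+\sum_i\Lambda B_i\Lambda^*K_iy_{i,d}.
\]
Let $\phi^0$ solve the backward equation in \eqref{adj} with $h=0$. Then \eqref{adj} means that $\phi=\phi^0-\Lambda^*h$, $\psi_i=\Lambda B_i\phi$ and $(I+\mathcal R^*)h=\sum_iK_i\Lambda B_i\phi^0$. This gives existence and uniqueness. Finally, apply It\^o's formula to $\langle y,\phi\rangle$ and use $\langle\one_{\G_i}v_i,\phi\rangle_{\mathbb L}=-\langle y-y_{i,d},K_i\psi_i\rangle_{\mathbb L}$ to obtain \eqref{dual}.
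\end{proof}

\begin{rmk}\label{galerkin}
Replace $\Delta$ by a bounded operator, or pass to a Galerkin approximation, and take zero targets. If $y(T)=0$, then $y$ and $z_i=\Lambda^*K_iy$ solve a homogeneous linear backward equation with bounded coefficients and zero terminal value. Hence $y_0=0$. The null controllability in our theorems therefore depends on the unboundedness of $\Delta$.
\end{rmk}

\section{Controllability characterization}\label{s4}
The following inequality is the main technical result. Only $\Phi$ appears on its right-hand side.

\begin{prop}\label{obs}
Assume {\rm(A1)}, {\rm(A2)}, $\sigma\neq0$, and one of the following.
\begin{enumerate}[(I)]
\item $\G_0$ contains a ball on which $b$ is not constant, and either \eqref{geo} holds or $\G_0=\G$.
\item $\G_0=\G$, $b$ is constant, and $k$ is not constant.
\end{enumerate}
Then there is $C>0$ such that, with $\rho(t)=\exp(C(T-t)^{-C})$, every solution of \eqref{adj} satisfies
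\begin{equation}\label{obsineq}
\E|\phi(t)|^2+\sum_i\E|\psi_i(t)|^2\leq\rho(t)^2\,\E\int_0^T\!\!\int_{\G_0}\Phi^2\,dx\,ds,\qquad0\leq t<T .
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
By \eqref{dual}, approximate controllability is equivalent to the property
\begin{equation}\label{ucp}
\one_{\G_0}\Phi=0\quad\Longrightarrow\quad\phi_T=0 .
\end{equation}

\noindent\textbf{Step 1. Sufficiency.} Since $\G$ is connected, a nonconstant $b$ is nonconstant on some ball. So Proposition \ref{obs} applies under (iii), and also under the hypotheses of Theorem \ref{main2}. Inequality \eqref{obsineq} and the continuity of $\phi$ give \eqref{ucp}. By \eqref{obsineq} again, the linear map
\[
\one_{\G_0}\Phi\longmapsto-\langle y_0,\phi(0)\rangle-\sum_i\langle y_{i,d},K_i\psi_i\rangle_{\mathbb L}
\]
is well defined, and its squared norm is at most the right-hand side of \eqref{cost}. Let $u$ represent it. Then \eqref{dual} gives $y(T)=0$.

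\smallskip\noindent\textbf{Step 2. (i) implies (ii).} Suppose that $\Phi=0$. Inserting null controls in \eqref{dual}, for all admissible data, gives $\phi(0)=0$ and $h=0$. Hence $e^{T(\Delta+a_1)}\phi_T=\phi(0)=0$, and so $\phi_T=0$.

\smallskip\noindent\textbf{Step 3. (ii) implies (iii).} If $\sigma=0$, take a deterministic $\phi_T\neq0$. The tuple $(\E\phi,0;\E\psi_i)$ also solves \eqref{adj}. By uniqueness $\Phi=0$, and \eqref{ucp} fails.

Now let $k\equiv k_0$. Take $e\neq0$ with $(\Delta+a_1)e=-\lambda e$, and solve the scalar system
\[
dp=(\lambda p+q)dt,\qquad dq=(-\lambda q+k_0p)dt+\sigma q\,dW,\qquad p(0)=1,\quad q(0)=0 .
\]
Put $\phi=pe$, $\Phi=0$ and $\psi_i=\Lambda B_i\phi$. For almost every $x$, the function $\sum_{i:\,x\in\Ob_i}B_i$ equals $k_0$. Therefore $h=k_0\Lambda\phi=qe$. We have found a nonzero solution of \eqref{adj} with $\Phi=0$. By uniqueness $\phi_T\neq0$, and \eqref{ucp} fails again.
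\end{proof}

\section{Proof of the observability inequality}\label{s5}
\subsection{Notation and reduction to deterministic systems}
Set $\tW(t)=W(t)-\sigma t$ and $A=\Delta+a_1+\sigma^2/2$. We multiply the solution of \eqref{adj} by $e^{-\sigma^2t/2}$ and keep the same letters. The system becomes
\begin{equation}\label{sys}
d\phi=(-A\phi+h)dt+\Phi\,d\tW,\qquad d\psi_i=(A\psi_i+B_i\phi)dt+\sigma\psi_i\,d\tW,\qquad\psi_i(0)=0 .
\end{equation}
All expectations are still taken under $\mathbb P$. For a random variable $X$ with values in $L^2(\G)$, we write $\|X\|=(\E|X|^2)^{1/2}$.

Let $(\Hs^r,|\cdot|_r)$, $r\in\mathbb R$, be the Hilbert scale of $A$, so that $\Hs^0=L^2(\G)$ and $\Hs^2=H^2(\G)\cap H^1_0(\G)$. We have $|e^{sA}\eta|_{r+r'}\leq Cs^{-r'/2}|\eta|_r$ for $r'\geq0$ and $0<s\leq T$. The operator
\[
\mathcal Vf(s)=\int_0^se^{(s-r)A}f(r)\,dr
\]
is bounded from $L^2(0,\ell;\Hs^{-2})$ to $L^2(0,\ell;\Hs^0)$, uniformly in $\ell\leq1$.

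\paragraph{Moderate and negligible quantities.} Put
\[
\varepsilon=\Big(\E\int_0^T\!\!\int_{\G_0}\Phi^2\,dx\,dt\Big)^{1/2},\qquad M(\tau)=\varepsilon+\sup_{t\leq\tau}\|\phi(t)\| .
\]
Our estimates involve a horizon $\tau\geq0$ and a length $\ell>0$. The symbols $\Mo$ and $\Ne$ stand for bounds of the form
\[
\Mo=e^{C\ell^{-C}}M(\tau+C\ell),\qquad\Ne=e^{C\ell^{-C}}\varepsilon^\theta M(\tau+C\ell)^{1-\theta},
\]
valid whenever $\ell\leq1/C$ and $\tau+C\ell\leq T$. The constants $C\geq1$ and $\theta\in(0,1)$ may change from line to line. They never depend on $\tau$, on $\ell$ or on the solution. These classes of bounds are unchanged if we replace $\tau$ by $\tau+\ell$, or $\ell$ by a fixed multiple of $\ell$.

A process is \emph{moderate} (respectively \emph{negligible}) in $\mathbb K$ if its norm in $L^2_{\mathcal F}(0,\tau;\mathbb K)$ is at most $\Mo$ (respectively $\Ne$). A function $F(t;s)$ with an extra variable $s\in(0,\ell)$ is treated as a process in $t$ with values in $L^2(0,\ell;\mathbb K)$. Our aim is to prove that $M(\tau)\leq\Ne$. We use two rules.
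\begin{enumerate}[label=\textbf{(R\arabic*)}]
\item A process that is moderate in $\Hs^r$ and negligible in some $\Hs^{r''}$ is negligible in $\Hs^{r'}$ for every $r'<r$.
\item Let $a,a'>0$. If $X\leq\delta^a\Mo+\delta^{-a'}\Ne$ for all $0<\delta\leq e^{-1/\ell}$, then $X\leq\Ne$.
\end{enumerate}
The first rule is interpolation. For the second, take $\delta=e^{-1/\ell}(\varepsilon/M(\tau+C\ell))^{\theta/(a+a')}$, or let $\delta\to0$ if $\varepsilon=0$. Note that $e^{-1/\ell}\leq\ell/2$.

Apply It\^o's formula to the square of each Fourier coefficient in \eqref{sys}, after multiplying $\phi$ by a cutoff in time. This gives the standard estimates
\begin{equation}\label{energy}
\|\psi_i(t)\|^2\leq C\int_0^t\|\phi(r)\|^2dr,\qquad\phi,\psi_i\text{ are moderate in }\Hs^2,\qquad\Phi\text{ is moderate in }\Hs^0 .
\end{equation}

\paragraph{Cutoffs.} Let $\mathcal C$ be $C_c^\infty(\G_0)$, enlarged by the constant function $1$ if $\G_0=\G$. By interior elliptic regularity, each $\chi\in\mathcal C$ is a bounded multiplier of every $\Hs^r$. Given $\chi\in\mathcal C$, we denote by $\chi'$ an element of $\mathcal C$ that equals $1$ near the support of $\chi$. We write $F\approx0$ if, for each $\chi\in\mathcal C$, the process $\chi F$ is negligible in some $\Hs^r$. Clearly $\Phi\approx0$ and $b\Phi\approx0$. Since $\chi AF=\chi A(\chi'F)$, the relation $F\approx0$ implies $AF\approx0$.

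\paragraph{Two deterministic solutions.} For $X\in L^2_{\mathcal F_T}(\Omega;\mathbb K)$, let $(\mathcal E_tX,\mathcal D_tX)$ be the solution $(Y(t),Z(t))$ of the linear backward equation $dY=Z\,d\tW$, $Y(T)=X$. By \cite[Chapter 4]{LZ}, it exists, is unique, and satisfies
\[
\sup_t\E|\mathcal E_tX|_{\mathbb K}^2+\E\int_0^T|\mathcal D_tX|_{\mathbb K}^2\,dt\leq C\,\E|X|^2_{\mathbb K}.
\]
Both maps commute with bounded deterministic operators. If $X$ is $\mathcal F_r$-measurable, then $\mathcal E_tX=X$ and $\mathcal D_tX=0$ for $t\geq r$. For an adapted process $F$, put
\[
\bar F(t;s)=\mathcal E_tF(t+s),\qquad\hat F(t;s)=\mathcal D_tF(t+s).
\]
By Fubini's theorem,
\begin{equation}\label{transfer}
\sup_{t\leq\tau}\E\int_0^\ell|\bar F(t;s)|_{\mathbb K}^2ds+\E\int_0^\tau\!\!\int_0^\ell|\hat F(t;s)|_{\mathbb K}^2ds\,dt\leq C\,\E\int_0^{\tau+\ell}|F|^2_{\mathbb K}dt .
\end{equation}
So both operations preserve moderate processes and negligible processes.

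Suppose that $dF=F_1dt+F_2\,d\tW$. Apply the bounded linear maps $\mathcal E_t$ and $\mathcal D$ to the integrated form of this equation. For suitable versions we obtain
\begin{equation}\label{rule}
\bar F(t;s)=F(t)+\int_0^s\bar F_1(t;r)\,dr,\qquad\hat F(t;s)=F_2(t)+\int_0^s\hat F_1(t;r)\,dr .
\end{equation}
These identities hold almost surely, the first for every $t$ and the second for almost every $t$. In particular, as functions of $s$, both $(\bar\phi,\bar\psi_i)$ and $(\hat\phi,\hat\psi_i)$ solve
\begin{equation}\label{det}
p'=-Ap+\sum_iK_iq_i,\qquad q_i'=Aq_i+B_ip .
\end{equation}
Their values at $s=0$ are $(\phi(t),\psi_i(t))$ and $(\Phi(t),\sigma\psi_i(t))$, respectively.

\subsection{Hidden regularity and commutators}
A \emph{step function} is a bounded function $\kappa$ that is locally constant on $\G\setminus\mathcal S$. The functions $K_i$, $B_i$ and $b$ are examples. We write $[A,\kappa]=A\kappa-\kappa A$.

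\begin{lm}\label{step}
There is $\gamma\in(0,1)$ with the following properties.
\begin{enumerate}[(a)]
\item Multiplication by a step function $\kappa$ is bounded from $\Hs^2$ to $\Hs^\gamma$, from $\Hs^1$ to $\Hs^{\gamma/2}$, and from $\Hs^{-\gamma}$ to $\Hs^{-2}$. In particular, $[A,\kappa]\in\mathcal L(\Hs^{2-\gamma};\Hs^{-2})$.
\item Let $F=\sum_j\kappa_jF_j$ be a finite sum, where the $\kappa_j$ are step functions and the $F_j$ are moderate in $\Hs^{2-\gamma}$. Suppose that $F\approx0$. Then, for each $\chi\in\mathcal C$, $\chi F$ is negligible in $\Hs^0$ and $\chi\sum_j[A,\kappa_j]F_j$ is negligible in $\Hs^{-2}$.
\end{enumerate}
\end{lm}
\begin{proof}
For $\delta\leq1$, choose a smooth function $\vartheta_\delta$ that equals $1$ within distance $\delta$ of $\mathcal S$, vanishes beyond distance $3\delta$, and satisfies $|\nabla^j\vartheta_\delta|\leq C\delta^{-j}$ for $j\leq2$. The space $\Hs^2$ embeds in $L^p$ for some $p>2$. So (A1) gives $|\vartheta_\delta\eta|_0\leq C\delta^\nu|\eta|_2$ for some $\nu\in(0,1]$. Put $\gamma=\nu/4$.

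The function $\kappa(\vartheta_\delta-\vartheta_{\delta/2})$ is smooth in $\G$. Its product with $\eta$ has norm at most $C\delta^{-2}|\eta|_2$ in $\Hs^2$ and at most $C\delta^\nu|\eta|_2$ in $\Hs^0$. By interpolation, its norm in $\Hs^\gamma$ is at most $C\delta^\gamma|\eta|_2$. Summing over $\delta,\delta/2,\delta/4,\dots$ gives
\begin{equation}\label{layer}
|\kappa\vartheta_\delta\eta|_\gamma\leq C\delta^\gamma|\eta|_2 .
\end{equation}
Since $\kappa(1-\vartheta_1)$ is a multiplier of $\Hs^2$, the first claim of (a) follows. The others follow by interpolation and duality.

For (b), $F$ is moderate in $\Hs^{\gamma/2}$ by (a), so (R1) gives the first assertion. If $\eta_1=(1-\vartheta_\delta)\eta$ with $\eta\in\Hs^2$, then $\kappa_j\eta_1\in\Hs^2$ and $A(\kappa_j\eta_1)=\kappa_jA\eta_1$. Hence the commutators vanish on such test functions, and
\[
\Big\langle\sum_j[A,\kappa_j]F_j,\chi\eta\Big\rangle=\langle F,A(\vartheta_\delta\chi\eta)\rangle-\sum_j\langle AF_j,\kappa_j\vartheta_\delta\chi\eta\rangle .
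\]
By \eqref{layer},
\[
\Big|\chi\sum_j[A,\kappa_j]F_j\Big|_{-2}\leq C\delta^{-2}|\chi'F|_0+C\delta^\gamma\sum_j|F_j|_{2-\gamma}.
\]
We conclude by (R2).
\end{proof}

By \eqref{sys} and \eqref{energy}, the norm of $\phi(\cdot+s)-\phi$ in $L^2_{\mathcal F}(0,\tau;\Hs^0)$ is at most $s^{1/2}\Mo$ for $s\leq\ell$. Interpolation with $\Hs^2$ gives
\begin{equation}\label{holder}
|\phi(\cdot+s)-\phi|_{L^2_{\mathcal F}(0,\tau;\Hs^{2-\gamma})}\leq s^{\gamma/4}\Mo .
\end{equation}
Part (a) of the next lemma is the hidden regularity announced in the introduction.

\begin{lm}\label{hidden}
Let $g=\sigma h-A\Phi$.
\begin{enumerate}[(a)]
\item The process $g$ is moderate in $\Hs^{2-\gamma}$.
\item Let $\Theta$ be a deterministic operator of norm at most $C$ from $\Hs^{2-\gamma}$ to a Hilbert space, possibly depending on $\ell$. If $\Theta\int_0^\cdot\phi\,dt$ is negligible, then so is $\Theta\phi$. If $\Theta\phi$ is negligible, then so is $\Theta g$.
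\end{enumerate}
\end{lm}
\begin{proof}
Fix $t$ and a sample point, and let $(p,q_i)=(\hat\phi,\hat\psi_i)(t;\cdot)$. By \eqref{det}, $p'(0)=g(t)$. Let $n(t)$ be the sum of the norms of $p$ and the $q_i$ in $L^2(0,3\ell;\Hs^2)$ and of the numbers $|\psi_i(t)|_2$. The scalar process $n$ is moderate by \eqref{energy} and \eqref{transfer}. In the next paragraph, ``bounded'' means bounded by $C\ell^{-C}n(t)$.

By \eqref{det}, $p'$ and $q_i'$ are bounded in $L^2(0,3\ell;\Hs^0)$. The function $p'$ solves the backward heat equation with source $\sum_iK_iq_i'$. Hence $p$ and $p'$ are bounded in $C([0,2\ell];\Hs^0)$. Since $q_i(0)=\sigma\psi_i(t)\in\Hs^2$, we have
\[
q_i'(s)=e^{sA}\big(Aq_i(0)+B_ip(0)\big)+\mathcal V(B_ip')(s).
\]
So $q_i'$ is also bounded in $C([0,2\ell];\Hs^0)$. Now use
\[
p'(s)=e^{(s_1-s)A}p'(s_1)-\int_s^{s_1}e^{(r-s)A}\sum_iK_iq_i'(r)\,dr,\qquad s\leq s_1 .
\]
Taking $s_1=2\ell$ shows that $p'$ is bounded in $\Hs^{2-\gamma/2}$ on $[0,\ell]$, which proves (a). Taking $s=0$ then gives
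\begin{equation}\label{hol2}
|p'(s_1)-g(t)|_{2-\gamma}\leq C\ell^{-C}s_1^{\gamma/4}n(t),\qquad0\leq s_1\leq\ell .
\end{equation}

For (b), approximate $\phi(t)$ by $\delta^{-1}\int_t^{t+\delta}\phi\,dr$. Approximate $g(t)$ by
\[
\delta^{-2}\Big(\int_\delta^{2\delta}-\int_0^\delta\Big)\hat\phi(t;s)\,ds=\delta^{-2}\int_0^\delta\!\!\int_0^\delta p'(s+r)\,dr\,ds .
\]
By \eqref{holder} and \eqref{hol2}, both errors are at most $\delta^{\gamma/4}\Mo$ in $L^2_{\mathcal F}(0,\tau;\Hs^{2-\gamma})$. Under the respective hypotheses, and by \eqref{transfer}, $\Theta$ maps the approximations to processes of norm at most $\delta^{-2}\Ne$. Apply (R2).
\end{proof}

For a step function $\kappa$, put $\mu_\kappa=\sum_i[A,\kappa K_i]\psi_i$, and write $\mu$ when $\kappa=1$. From \eqref{sys} we get the following equations in $\Hs^{-2}$:
\begin{equation}\label{mult}
\begin{aligned}
d(\kappa\phi)&=\big(-A(\kappa\phi)+\kappa h+[A,\kappa]\phi\big)dt+\kappa\Phi\,d\tW,\\
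d(\kappa h)&=\big(A(\kappa h)+b\kappa\phi-\mu_\kappa\big)dt+\sigma\kappa h\,d\tW .
\end{aligned}
\end{equation}

\begin{lm}\label{comm1}
For every $\chi\in\mathcal C$ and every step function $\kappa$, the processes $\chi\mu$ and $\chi(\sigma\mu_\kappa-[A,\kappa]g)$ are negligible in $\Hs^{-2}$.
\end{lm}
\begin{proof}
We have $\sigma\sum_iK_i\psi_i-g=A\Phi\approx0$. By Lemmas \ref{hidden}(a) and \ref{step}(b), $\chi A\Phi$ is negligible in $\Hs^0$ for each $\chi\in\mathcal C$. Therefore $\sigma\sum_i\kappa K_i\psi_i-\kappa g\approx0$, and Lemma \ref{step}(b) gives the second claim. The first is the case $\kappa=1$, since $\sigma\neq0$.
\end{proof}

\begin{lm}\label{comm2}
For every $\chi\in C_c^\infty(\G_0)$, the processes $\chi[A,b]\phi$ and $\chi[A,b]g$ are negligible in $\Hs^{-2}$.
\end{lm}
\begin{proof}
Call a process \emph{almost regular} if it is the sum of two adapted processes, one moderate in $\Hs^{2-\gamma}$ and the other negligible in some $\Hs^r$. This class is stable under $\int_0^\cdot dt$ and $\int_0^\cdot d\tW$. Fix $\chi_0\in C_c^\infty(\G_0)$ equal to $1$ near the support of $\chi$. Since $\sigma h=g+A\Phi$, the process $\chi_0h$ is almost regular. We claim that $\chi_0Ah$ is almost regular too.

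Let $p=\hat\phi$ and $U=\hat h-2Ap$. By \eqref{rule} and \eqref{mult},
\[
U'=-AU+bp-\hat\mu,\qquad U(0)=\sigma h-2A\Phi .
\]
Hence $U(0)=e^{\ell A}U(\ell)-\int_0^\ell e^{sA}(bp-\hat\mu)\,ds$. Apply $A$ and integrate by parts in the term containing $bp$:
\begin{equation}\label{second}
\sigma Ah=e^{\ell A}\big(AU(\ell)-bp(\ell)\big)+\int_0^\ell e^{sA}bp'\,ds+(2A^2+b)\Phi+A\int_0^\ell e^{sA}\hat\mu\,ds .
\end{equation}
The proof of Lemma \ref{hidden} bounds $p$, $p'$ and $\hat h$ in $C([0,\ell];\Hs^0)$. So the first two terms on the right are moderate in $\Hs^{2-\gamma}$. The third is $\approx0$.

In the last term, write $\hat\mu=\chi_0'\hat\mu+(1-\chi_0')\hat\mu$. By Lemma \ref{comm1} and \eqref{transfer}, the first part contributes a process that is negligible in $\Hs^{-4}$. For $f\in\Hs^{-2}$, the function $e^{sA}(1-\chi_0')f$, extended by zero to $s<0$, solves $(\partial_s-A)w=0$ near the support of $\chi_0$. By interior parabolic regularity, $\chi_0Ae^{sA}(1-\chi_0')$ is therefore bounded from $\Hs^{-2}$ to $\Hs^2$, uniformly in $s\leq1$. Since $\hat\mu$ is moderate in $\Hs^{-2}$, the claim follows.

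Put $\varphi(t)=\int_0^t\phi\,dr$. Integrating the equation for $h$ gives
\[
b\chi_0\varphi(t)=\chi_0h(t)-\int_0^t\chi_0(Ah-\mu)\,dr-\sigma\int_0^t\chi_0h\,d\tW .
\]
Thus $b\chi_0\varphi-F\approx0$ for some $F$ that is moderate in $\Hs^{2-\gamma}$. By Lemma \ref{step}(b), the process $\chi[A,b]\varphi=\chi[A,b](\chi_0\varphi)$ is negligible in $\Hs^{-2}$. Lemma \ref{hidden}(b), with $\Theta=\chi[A,b]$, completes the proof.
\end{proof}

\subsection{Propagation of smallness}
We recall the Carleman estimate of Fursikov and Imanuvilov \cite{FI}; see \cite[Lemma 1.3]{FG} for its dependence on the length of the time interval. Let $D$ be a bounded connected open set with $C^2$ boundary, and let $D_0\subset D$ be nonempty and open. There are constants $C,\lambda_0$ and a positive function $\mathfrak a\in C^2(\overline D)$, which attains its maximum exactly on $\partial D$, such that
\begin{equation}\label{carl}
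\int_0^\ell\!\!\int_De^{-2\lambda\mathfrak a\xi}(\lambda\xi)^3w^2\leq C\int_0^\ell\!\!\int_De^{-2\lambda\mathfrak a\xi}\Big(|(\partial_s\pm\Delta)w|^2+\one_{D_0}(\lambda\xi)^3w^2\Big).
\end{equation}
Here $\ell\leq1$, $\lambda\geq\lambda_0$, $\xi(s)=1/(s(\ell-s))$, and $w$ is any function in $L^2(0,\ell;H^2\cap H_0^1(D))\cap H^1(0,\ell;L^2(D))$.

\begin{lm}\label{prop}
Let $d_1,d_2\in L^\infty(\G)$ and $\ell\leq1$. Suppose that $Y=(p,q)\in L^2((0,\ell)\times\G)^2$ satisfies
\begin{equation}\label{two}
p'+Ap-d_1q=f_1,\qquad q'-Aq-d_2p=f_2,\qquad f=(f_1,f_2)\in L^2(0,\ell;\Hs^{-2})^2 .
\end{equation}
The following estimates hold with constants independent of $\ell$ and $Y$.
\begin{enumerate}[(a)]
\item For every nonempty open set $D_0\subset\G$,
\[
|Y|_{L^2((\ell/4,3\ell/4)\times\G)}\leq e^{C/\ell^2}\big(|Y|_{L^2((0,\ell)\times D_0)}+|f|_{L^2(0,\ell;\Hs^{-2})}\big).
\]
\item Let $D_0,D_1\Subset D\Subset\G$ be balls, and let $\chi\in C_c^\infty(\G)$ equal $1$ on $D$. There is $a\in(0,1/4)$ such that, with $I_\ell=\{s:|s-\ell/2|<a\ell\}$ and for all $\delta\in(0,1]$,
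\[
|Y|_{L^2(I_\ell\times D_1)}\leq e^{C/\ell^2}\Big(\delta|Y|_{L^2((0,\ell)\times\G)}+\delta^{-C}\big(|Y|_{L^2((0,\ell)\times D_0)}+|\chi f|_{L^2(0,\ell;\Hs^{-2})}\big)\Big).
\]
\end{enumerate}
\end{lm}
\begin{proof}
For (a), put $D=\G$ and $\chi=1$. In both cases, let $Y^0=(p^0,q^0)$ solve
\[
(\partial_s+A)p^0=\chi f_1,\quad p^0(\ell)=0,\qquad(\partial_s-A)q^0=\chi f_2,\quad q^0(0)=0 .
\]
Then $|Y^0|_{L^2}\leq C|\chi f|_{L^2(0,\ell;\Hs^{-2})}$. In $(0,\ell)\times D$, the difference $Y^1=Y-Y^0=(p^1,q^1)$ satisfies
\[
|(\partial_s+\Delta)p^1|+|(\partial_s-\Delta)q^1|\leq C(|Y^1|+|Y^0|)\qquad\text{pointwise}.
\]
Parabolic regularity, and a cutoff near $s=0$ and $s=\ell$ where the weights vanish, justify the uses of \eqref{carl} below. For (a), add the estimates for $p^1$ and $q^1$, and fix $\lambda$ large enough to absorb $Y^1$.

For (b), let $\mathfrak a_1=\max_{\overline D_1}\mathfrak a$ and choose $\mathfrak a_2\in(\mathfrak a_1,\max\mathfrak a)$. Take $\zeta\in C_c^\infty(D)$ equal to $1$ on $\{\mathfrak a\leq\mathfrak a_2\}$, and argue in the same way with $\zeta Y^1$. The additional terms are supported in $\{\mathfrak a\geq\mathfrak a_2\}$. The local energy inequality gives
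\[
\int_0^\ell\!\!\int_{\operatorname{supp}\zeta}\xi^{-2}|\nabla Y^1|^2\leq C\big(|Y^1|^2_{L^2}+|Y^0|^2_{L^2}\big).
\]
Since $\xi\geq4/\ell^2$, the additional terms contribute at most $C\ell^{-4}e^{-8\lambda\mathfrak a_2/\ell^2}(|Y^1|^2_{L^2}+|Y^0|^2_{L^2})$. Choose $a$ so that $\mathfrak a_3:=\mathfrak a_1/(1-4a^2)<\mathfrak a_2$. On $I_\ell\times D_1$ we have $e^{-2\lambda\mathfrak a\xi}\geq e^{-8\lambda\mathfrak a_3/\ell^2}$. After enlarging $\lambda_0$, we obtain (b) with $\delta=e^{-4(\lambda-\lambda_0)(\mathfrak a_2-\mathfrak a_3)/\ell^2}$.
\end{proof}

In the next two subsections we prove, in cases (I) and (II) respectively, that
\begin{equation}\label{goal}
\|\phi(\tau)\|\leq\Ne+C\sum_i\|\psi_i(\tau)\| .
\end{equation}
Lemma \ref{prop} will be applied for each sample point, and the result integrated over $\Omega$ with the help of \eqref{transfer}.

\subsection{Proof of \eqref{goal} in case (I)}
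Choose a ball $D\Subset\G_0$ on which $b$ is not constant. There are balls $D_0,D_1\Subset D\setminus\mathcal S$ on which $b$ takes values $b_0$ and $b_1$ with $0\leq b_0<b_1$. Put $\kappa=b-b_0$. By \eqref{rule} and \eqref{mult}, the pair $Y=\kappa(\bar\phi,\bar h)(\tau;\cdot)$ solves \eqref{two} with
\begin{equation}\label{sources}
d_1=1,\qquad d_2=b,\qquad f=\big([A,\kappa]\bar\phi,\,-\bar\mu_\kappa\big)(\tau;\cdot).
\end{equation}
It vanishes on $D_0$. Take $\chi\in C_c^\infty(\G_0)$ equal to $1$ on $D$. By Lemmas \ref{comm1} and \ref{comm2}, the norm of $\chi f$ in $L^2(\Omega\times(0,\ell);\Hs^{-2})$ is at most $\Ne$. Lemma \ref{prop}(b) and (R2) give
\[
|(\bar\phi,\bar h)(\tau;\cdot)|_{L^2(\Omega\times I_\ell\times D_1)}\leq\Ne .
\]
We next apply Lemma \ref{prop}(a) on the interval $I_\ell$, with observation set $D_1$. There are two possibilities.
\begin{itemize}
\item Suppose that the $\Ob_i$ coincide. We use the pair $(\bar\phi,\sum_i\bar\psi_i)$, for which $d_1=K_1$, $d_2=\sum_iB_i$ and $f=0$. Since $b_1>0$, we have $D_1\subset\Ob_1$, so $\sum_i\bar\psi_i=\bar h$ on $D_1$.
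\item Otherwise $\mu=\chi\mu$ for some $\chi\in\mathcal C$: take $\chi=1$ if $\G_0=\G$, and $\chi=1$ near $\G\cap\bigcup_i\partial\Ob_i$ if not. So $\mu$ is negligible in $\Hs^{-2}$. We use the pair $(\bar\phi,\bar h)$, for which $f=(0,-\bar\mu)$.
\end{itemize}
In both cases we find $r\in(0,\ell)$ such that $\|\bar\phi(\tau;r)\|\leq\Ne$. Solve the first equation of \eqref{det} backward from $r$, and the others forward from $0$. This gives
\[
\sup_{s\leq r}|\bar\phi(\tau;s)|\leq C|\bar\phi(\tau;r)|+C\sum_i|\psi_i(\tau)|+C\ell^2\sup_{s\leq r}|\bar\phi(\tau;s)| .
\]
For small $\ell$ the last term is absorbed, and \eqref{goal} follows.

\subsection{Proof of \eqref{goal} in case (II)}
Now $b\geq0$ is a constant, so $L=A^2+b$ commutes with $A$. Since $1\in\mathcal C$, the process $\Phi$ is negligible in $\Hs^0$, and $\mu$ is negligible in $\Hs^{-2}$.

Choose balls $E,E'\Subset\G\setminus\mathcal S$ such that $k=b+\kappa_0$ on $E\times E'$, with $\kappa_0\neq0$. Put
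\[
\kappa=\sum_{i:\,E\subset\Ob_i}B_i-b,\qquad w=\sum_{i:\,E\subset\Ob_i}\psi_i-h .
\]
Then $\kappa=0$ on $E$, $\kappa=\kappa_0$ on $E'$, and
\begin{equation}\label{weq}
dw=(Aw+\kappa\phi+\mu)dt+\sigma w\,d\tW,\qquad\one_Ew=0 .
\end{equation}
Define $\Theta:\Hs^{2-\gamma}\to L^2(0,\ell;\Hs^0)$ by
\[
\Theta\eta=\one_E\mathcal V\big(s\mapsto\kappa(1-sA)\eta\big).
\]
It is bounded by Lemma \ref{step}(a). We also write $\mathcal Jf(s)=\int_0^s(s-r)f(r)\,dr$. The proof has four steps.

\smallskip\noindent\textbf{Step 1. The processes $\Theta\phi$ and $\Theta g$ are negligible.}
For a process $F$, put $F^\sharp=\bar F-\sigma^{-1}\hat F$, and let $P=\phi^\sharp$. By \eqref{rule}, both $h^\sharp$ and $w^\sharp$ vanish at $s=0$. From \eqref{mult} we get
\begin{equation}\label{Peq}
\partial_s^2P=LP-\mu^\sharp,\qquad P|_{s=0}=\phi-\sigma^{-1}\Phi,\qquad\partial_sP|_{s=0}=-AP|_{s=0}.
\end{equation}
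From \eqref{weq} we get $\one_E\mathcal V(\kappa P+\mu^\sharp)=0$. Hence
\begin{equation}\label{VP}
\one_E\mathcal V(\kappa P)\text{ is negligible in }\Hs^0 .
\end{equation}

We now regularize in $t$. Take a nonnegative $\zeta\in C_c^\infty(0,1)$ of integral $1$, and put $\zeta_\delta(r)=\delta^{-1}\zeta(r/\delta)$ for $\delta\leq\ell$. For a process $F$, which may also depend on $s$, let
\[
F_{[j]}(t)=\int\zeta_\delta^{(j)}(r)\,\mathcal E_tF(t+r)\,dr,\qquad j=0,2 .
\]
These operations increase our bounds by a factor of at most $C\delta^{-2}$. All bounds $\Mo$ and $\Ne$ in this step are uniform in $\delta$. Since $\partial_s^2\bar\phi=L\bar\phi-\bar\mu$, we have $\phi_{[2]}=L\phi_{[0]}-\mu_{[0]}$. By \eqref{Peq}, the function $R=LP_{[0]}-P_{[2]}$ therefore satisfies
\[
\partial_s^2R-LR=\mu^\sharp_{[2]}-L\mu^\sharp_{[0]},\qquad R|_{s=0}=\mu_{[0]}-\sigma^{-1}(L\Phi_{[0]}-\Phi_{[2]}),\qquad\partial_sR|_{s=0}=-AR|_{s=0}.
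\]
As processes in $\Hs^{-6}$, the source and the Cauchy data have norm at most $\delta^{-2}\Ne$. The functions $R$ and $\partial_sR$ have norm at most $\delta^{-2}\Mo$.

Each Fourier coefficient of $R$ solves $R_n''=\omega_n^2R_n+f_n$ on $(0,2\ell)$, with $\omega_n\geq0$. Put $e_n=|R_n(0)|+|R_n'(0)|+|f_n|_{L^2(0,2\ell)}$. For every $\omega\geq1$ and $s\leq\ell$,
\[
|R_n(s)|\leq Ce^{\omega\ell}e_n+C\ell^{-1/2}e^{-\omega\ell/2}|R_n|_{H^1(0,2\ell)} .
\]
If $\omega_n\leq\omega$, this follows from Duhamel's formula. If $\omega_n>\omega$, integrate the equation for $R_n'-\omega_nR_n$ forward from $0$. Then integrate the equation for $R_n'+\omega_nR_n$ backward from a point of $(3\ell/2,2\ell)$, and average over that point. Summing over $n$ and optimizing in $\omega$ by (R2), we find that $\delta^2R$ is negligible in $\Hs^{-6}$.

Integrating $\partial_s^2P_{[0]}=P_{[2]}+R-\mu_{[0]}^\sharp$ twice gives
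\[
Z:=P_{[0]}-(1-sA)\phi_{[0]}-\mathcal JP_{[2]}=-\sigma^{-1}(1-sA)\Phi_{[0]}+\mathcal J(R-\mu^\sharp_{[0]}).
\]
The first expression shows that $\delta^2Z$ is moderate in $\Hs^0$. The second shows that it is negligible in $\Hs^{-6}$. By (R1) and Lemma \ref{step}(a), $\delta^2\kappa Z$ is negligible in $\Hs^{-2}$. Since $\mathcal J$ commutes with $\mathcal V$,
\[
\Theta\phi_{[0]}=\one_E\mathcal V(\kappa P_{[0]})-\mathcal J\one_E\mathcal V(\kappa P_{[2]})-\one_E\mathcal V(\kappa Z).
\]
By \eqref{VP}, this process has norm at most $\delta^{-2}\Ne$. By \eqref{holder}, $\Theta(\phi-\phi_{[0]})$ has norm at most $\delta^{\gamma/4}\Mo$. So $\Theta\phi$ is negligible by (R2), and $\Theta g$ is negligible by Lemma \ref{hidden}(b).

\smallskip\noindent\textbf{Step 2. Smoothed commutators.}
For $\eta\in\Hs^{2-\gamma}$, the function $v=\mathcal V(\kappa(1-sA)\eta)-s\kappa\eta$ solves $v'-Av=s[A,\kappa]\eta$ with $v(0)=0$. Hence $v=\mathcal J(e^{sA}[A,\kappa]\eta)$. Since $\kappa=0$ on $E$, we obtain
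\[
(\Theta\eta)''(s)=\one_Ee^{sA}[A,\kappa]\eta .
\]
Let $0<\nu\leq\ell$. The observability inequality for the heat equation \cite{FZ} states that
\[
|e^{\nu A}f|\leq e^{C/\nu}|\one_Ee^{sA}f|_{L^2((\nu/2,\nu)\times\G)} .
\]
On $(\nu/2,\nu)$ we have $|(\Theta\eta)'''|\leq C\nu^{-2}|\eta|_{2-\gamma}$. Interpolating the second derivative between $\Theta\eta$ and its third derivative gives, for all $\delta\in(0,1]$,
\[
|e^{\nu A}[A,\kappa]\eta|\leq e^{C/\nu}\big(\delta^{-2}|\Theta\eta|_{L^2(0,\ell;\Hs^0)}+\delta|\eta|_{2-\gamma}\big).
\]
Take $\eta=\phi$ and $\eta=g$. By Step 1, (R2) and Lemma \ref{comm1},
\begin{equation}\label{smoothed}
|e^{\nu A}[A,\kappa]\phi|_{L^2_{\mathcal F}(0,\tau;\Hs^{-2})}+|e^{\nu A}\mu_\kappa|_{L^2_{\mathcal F}(0,\tau;\Hs^{-2})}\leq e^{C/\nu}\Ne,
\end{equation}
with $\Ne$ independent of $\nu$. The same estimate holds with $\kappa-\kappa_0$ in place of $\kappa$, because $[A,\kappa-\kappa_0]=[A,\kappa]$.

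\smallskip\noindent\textbf{Step 3. Propagation.}
Let $\nu\leq\ell/4$. Since $b$ is constant, the pair $Y=e^{\nu A}\kappa(\bar\phi,\bar h)(\tau;\cdot)$ solves \eqref{two}, with the source in \eqref{sources} multiplied by $e^{\nu A}$. Fix a ball $E_0\Subset E$. The Gaussian upper bound for the heat kernel \cite{Da} gives $\|\one_{E_0}e^{\nu A}\one_{\G\setminus E}\|_{\mathcal L(\Hs^0)}\leq Ce^{-c/\nu}$ for some $c>0$. Lemma \ref{prop}(a), with $D_0=E_0$, and \eqref{smoothed} yield
\[
|e^{\nu A}\kappa\bar\phi(\tau;\cdot)|_{L^2(\Omega\times(\ell/4,3\ell/4)\times\G)}\leq e^{-c/\nu}\Mo+e^{C/\nu}\Ne .
\]
The same argument applies to $\kappa-\kappa_0$, which vanishes on $E'$. Subtracting, we get this bound for $e^{\nu A}\bar\phi(\tau;s)$. Since $s\geq\nu$, it also holds for $e^{sA}\bar\phi(\tau;s)$. By (R2) with $\delta=e^{-1/(4\nu)}$, there is $r\in(0,\ell)$ such that $\|e^{rA}\bar\phi(\tau;r)\|\leq\Ne$.

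\smallskip\noindent\textbf{Step 4. Return to $s=0$.}
Put $X(s)=e^{sA}\bar\phi(\tau;s)$. Then $X(0)=\phi(\tau)$ and
\[
X'(s)=e^{sA}\bar h(\tau;s)=e^{2sA}h(\tau)+b\int_0^se^{2(s-s')A}X(s')\,ds'-e^{sA}\mathcal V\big(\bar\mu(\tau;\cdot)\big)(s).
\]
Consequently,
\[
\sup_{s\leq r}|X(s)|\leq|X(r)|+C|h(\tau)|+C|\bar\mu(\tau;\cdot)|_{L^2(0,\ell;\Hs^{-2})}+C\ell^2\sup_{s\leq r}|X(s)| .
\]
For small $\ell$, this proves \eqref{goal}.

\subsection{End of the proof}
\begin{proof}[Proof of Proposition \ref{obs}]
The bound $\Ne$ is nondecreasing in $\tau$. So \eqref{goal} and \eqref{energy} give
\[
\|\phi(t)\|^2\leq2\Ne^2+C\int_0^t\|\phi(r)\|^2dr,\qquad t\leq\tau .
\]
By Gronwall's lemma, there are $C_0\geq1$ and $\theta\in(0,1)$ such that
\[
M(\tau)\leq e^{C_0\ell^{-C_0}}\varepsilon^\theta M(\tau+C_0\ell)^{1-\theta}\qquad\text{whenever }\ell\leq1/C_0\text{ and }\tau+C_0\ell\leq T .
\]
Given $\tau_0<T$, put
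\[
\ell_j=\frac{\min(1,T-\tau_0)}{C_0(j+1)(j+2)},\qquad\tau_{j+1}=\tau_j+C_0\ell_j,\qquad j\geq0 .
\]
Then $\tau_j\leq T$ for all $j$, and iteration gives
\[
M(\tau_0)\leq\exp\Big(C_0\sum_{j<n}(1-\theta)^j\ell_j^{-C_0}\Big)\,\varepsilon^{1-(1-\theta)^n}M(T)^{(1-\theta)^n}.
\]
The series converges and $M(T)$ is finite. Letting $n\to\infty$, we obtain $M(\tau_0)\leq\exp(C(T-\tau_0)^{-C})\,\varepsilon$. Together with \eqref{energy}, and after undoing the factor $e^{-\sigma^2t/2}$, this proves \eqref{obsineq}.
\end{proof}

\section{Illustrative examples}\label{s6}
Take $\G=(0,1)$, $\sigma\neq0$, and two followers acting on $\G_1=(0,\frac12)$ and $\G_2=(\frac12,1)$.
\begin{enumerate}[(1)]
\item Let $\Ob_1=\Ob_2=\G$, so that (A2) holds for all weights. If $c_1=c_2$, then $k$ is constant. The system is then not approximately controllable, even with $\G_0=\G$. If $c_1\neq c_2$, it is null controllable at every time $T>0$ by a diffusion leader supported in an arbitrarily small neighborhood of $\frac12$.
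\item Let $\Ob_i=\G_i$, and let $c_1=c_2$ be small. Then $b$ is constant but $k$ is not, so the system is null controllable with $\G_0=\G$. The function $b$ is the same as in the uncontrollable case of (1). Hence the criterion cannot be expressed through $b$ alone.
\item Let $\Ob_1=\G_2$ and $\Ob_2=\G_1$, and let $c_1,c_2$ be small. No follower observes the region on which it acts, and $b=0$. The system is again null controllable with $\G_0=\G$.
\end{enumerate}

\begin{rmk}
For a localized leader, Theorem \ref{main2} gives only a sufficient condition. We do not know whether null controllability can hold when $\G_0$ lies at a positive distance from $\mathcal S$. Our proof also does not cover noise coefficients that depend on $x$.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg-Nash exact control of linear parabolic equations, \emph{Systems Control Lett.} 104 (2017).
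\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg-Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015).
\bibitem{Da} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{DL} J. I. D\'iaz and J.-L. Lions, On the approximate controllability of Stackelberg-Nash strategies, in \emph{Ocean Circulation and Pollution Control}, Springer, 2004.
\bibitem{EO2} A. Elgrou and O. Oukdach, Multi-objective and hierarchical control for coupled stochastic parabolic systems, arXiv:2501.12533.
\bibitem{EO} A. Elgrou and O. Oukdach, Stackelberg-Nash controllability for abstract stochastic evolution equations and applications, arXiv:2502.05616.
\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006).
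\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000).
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.
\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{LY} F. Liu and Z. Yu, Controllability Gramian for stochastic game-based systems, \emph{IEEE Trans. Automat. Control} 68 (2023).
\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011).
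\bibitem{LW1} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{LW2} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.
\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.
\bibitem{Mi} L. Miller, A direct Lebeau-Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010).
\bibitem{No} J. Norris, Simplified Malliavin calculus, in \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, Springer, 1986.
\bibitem{OBEM1} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Multi-objective control for stochastic parabolic equations with dynamic boundary conditions, arXiv:2405.15730.
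\bibitem{OBEM2} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Stackelberg-Nash null controllability for stochastic parabolic equations, arXiv:2407.20366.
\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013).
\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{ZG} R.-R. Zhang and L. Guo, Controllability of stochastic game-based control systems, \emph{SIAM J. Control Optim.} 57 (2019).
\end{thebibliography}

\end{document}
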